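# Optimal Composition of Label Inference Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A label inference audit scores a mechanism by how much its output helps a Bayesian attacker guess individual labels. Such audits apply to deterministic mechanisms like aggregation, but they have carried no guarantee when the same data are released more than once. We prove that they compose non-adaptively, for arbitrary mechanisms, once the attacker is allowed additional features of each record. For the advantage measured in log loss, we determine the optimal composition law exactly, for every data distribution and every list of budgets. For the additive advantage, we show that $r\ge2$ releases of advantage $\alpha$ have worst-case joint advantage $\Theta(\min\{1,\sqrt{r\alpha\log(1/\alpha)}\})$, and we find the exact budgets at which total reconstruction becomes possible. All lower bounds use deterministic mechanisms that ignore the features. Finally, we show that repeated aggregation into large random bags leaks almost nothing up to a sharp threshold and almost everything beyond it. At that threshold, randomized response with the same single-release advantage is still safe.

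## 1 Introduction

Attack-based audits put very different privacy mechanisms on one scale. Following Wu et al. [24], Busa-Fekete, Dick, Gentile, Muñoz Medina, Smith and Swanberg [7] consider i.i.d. records with public features and a sensitive label. They measure how much a release improves the best guess of a label. This lets them compare randomized response with label aggregation, which is not differentially private.

Their concluding section names two limitations: the attacker may have side information, and the same data may be used by several mechanisms. It suggests that handling these takes a notion like differential privacy (DP). There is good evidence for that view. Guarantees that rely on the attacker's uncertainty can fail completely after two releases [2], as can guarantees of generalization after a few [20].

We show that a natural remedy for the first limitation also resolves the second. Call an audit *robust* if it holds against attackers who have extra features for each record. A robust audit still involves one mechanism, i.i.d. data and the average success of guessing single labels, and aggregation passes it. Yet it controls what happens when the mechanism is combined with any others.

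**Our contribution.**

(i) We prove an exact composition theorem for the advantage in log loss (Theorem 3.3). Let $H$ be the entropy of a label given its features, and let the mechanisms have robust advantages at most $\lambda_1\ge\dots\ge\lambda_r$. The worst-case joint advantage is the largest $R\in[\lambda_1,H]$ with
$$R+\lambda_1\ln\frac HR\;\le\;\sum_{j=1}^r\lambda_j\ln\frac{eH}{\lambda_j}.$$
This is the counterpart, for inference advantage, of the optimal composition theorems for DP [14, 18].

(ii) For the additive advantage of [7, 24], we determine the composition law up to universal constants (Theorem 3.4). The upper bound holds for label sets of any size and for every bounded measure of attack success.

(iii) For binary labels, we characterize exactly which additive budgets permit total reconstruction (Theorem 3.5).

(iv) We locate the number of releases at which repeated random aggregation collapses (Theorem 4.1). This separates aggregation from randomized response under the additive measure, where the experiments of [7] found them similar.

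**Prior work.** We compare with earlier composition results, and credit the tools we use, in Section 3.4, once the theorems have been stated.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm and measure information in bits. The binary entropy function is $h$, with inverse $h^{-1}:[0,1]\to[0,1/2]$.

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite, and let $\eta(x,a)=\mathbb P(y=a\mid x)$. Its conditional entropy and Bayes error are
$$H(\mathcal D)=H(y\mid x),\qquad \beta(\mathcal D)=\mathbb E\big[1-\max_a\eta(x,a)\big].$$
They satisfy $\beta(\mathcal D)\le H(\mathcal D)/2$ [12].

A dataset $(\mathbf x,\mathbf y)$ consists of $m$ i.i.d. draws from $\mathcal D$. A mechanism is a possibly randomized map $\mathcal M:(\mathcal X\times\mathcal Y)^m\to\mathcal Z$. It is *feature-oblivious* if it ignores $\mathbf x$. The *composition* $\mathcal M_{1:r}$ runs $\mathcal M_1,\dots,\mathcal M_r$ on the same dataset, with independent coins, and releases all outputs.

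The attacker knows $\mathcal D$ and sees $\mathbf x$ and $z=\mathcal M(\mathbf x,\mathbf y)$. Let $\pi_i(a)=\mathbb P(y_i=a\mid\mathbf x,z)$ be its posterior. The *additive advantage* of [7] is
$$\operatorname{EAdv}(\mathcal M,\mathcal D)=\frac1m\sum_{i=1}^m\mathbb E\Big[\max_a\pi_i(a)-\max_a\eta(x_i,a)\Big]\in[0,\beta(\mathcal D)].$$
We also use the *logarithmic advantage*
$$\operatorname{LAdv}(\mathcal M,\mathcal D)=\frac1m\sum_{i=1}^m\mathbb E\log\frac{\pi_i(y_i)}{\eta(x_i,y_i)}=\frac1m\sum_{i=1}^mI(y_i;z\mid\mathbf x)\in[0,H(\mathcal D)].$$
This is the attacker's improvement in log loss. Like the multiplicative advantage of [7], it measures relative changes of belief. In either definition we call the $i$-th summand the advantage *on record $i$*.

For binary labels, randomized response (RR) flips each label independently with probability $1/(1+e^\varepsilon)$. Label aggregation (LLP) partitions the records uniformly at random into bags of size $k$, and releases the partition and each bag's label sum.

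## 3 Composing Label Inference Audits

An audit at a single distribution says nothing about reuse. Take uniform binary labels and two random hashes of $\mathbf y$, each of length $2m/3$. Each has advantage $o(1)$ by Lemma A.2, but together they determine $\mathbf y$ with high probability. However, an attacker who knew half of the labels could invert either hash alone. This suggests the following definition.

**Definition 3.1.** A *refinement* of $\mathcal D$ is a distribution $\mathcal D'$ of $((x,w),y)$ under which $(x,y)\sim\mathcal D$. The attacker sees the extra feature $w$, and the mechanism ignores it. The *robust advantages* are the suprema over refinements:
$$\operatorname{EAdv}^*(\mathcal M,\mathcal D)=\sup_{\mathcal D'}\operatorname{EAdv}(\mathcal M,\mathcal D'),\qquad \operatorname{LAdv}^*(\mathcal M,\mathcal D)=\sup_{\mathcal D'}\operatorname{LAdv}(\mathcal M,\mathcal D').$$

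The prior is also conditioned on $w$, so the attacker gets no credit for labels it already knows. For this reason, robustness does not force DP. For example, LLP has robust additive advantage at most $1/(2\sqrt k)$ (Appendix A.4).

Our upper bounds use a one-parameter family of refinements. Let $\mathcal D_s$ be the refinement in which $w=\bot$ with probability $s$ and $w=y$ otherwise, the choice being independent of $(x,y)$. Define
$$\operatorname{Info}(\mathcal M,\mathcal D)=\tfrac1m I(\mathbf y;z\mid\mathbf x).$$
Proofs are deferred to the appendices.

**Proposition 3.2.** For every $\mathcal M$ and $\mathcal D$ there is a non-increasing function $\phi:[0,1]\to[0,H(\mathcal D)]$ such that, for all $s$,
$$\operatorname{LAdv}(\mathcal M,\mathcal D_s)=s\,\phi(s),\qquad \operatorname{Info}(\mathcal M,\mathcal D_s)=\int_0^s\phi .$$
Consequently, if $H(\mathcal D)\le H$, $0<\lambda\le H$, and $\operatorname{LAdv}(\mathcal M,\mathcal D_s)\le\lambda$ for all $s$, then
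$$\operatorname{LAdv}(\mathcal M,\mathcal D)\le\operatorname{Info}(\mathcal M,\mathcal D)\le\lambda\ln(eH/\lambda).\tag{1}$$

The integral identity is the area theorem of coding theory [1]. Here it says that everything a release contains about the labels jointly must surface as leakage about single labels, at some level of side information.

### 3.1 The Exact Law for the Logarithmic Advantage

**Theorem 3.3.** Fix $\mathcal D$ with $H=H(\mathcal D)>0$, an integer $r\ge2$, and budgets $H\ge\lambda_1\ge\dots\ge\lambda_r>0$. Let $\Lambda$ be the largest $R\in[\lambda_1,H]$ satisfying
$$R+\lambda_1\ln\frac HR\le\sum_{j=1}^r\lambda_j\ln\frac{eH}{\lambda_j}.\tag{2}$$

(a) For every $m$, if $\operatorname{LAdv}^*(\mathcal M_j,\mathcal D)\le\lambda_j$ for all $j$, then $\operatorname{LAdv}^*(\mathcal M_{1:r},\mathcal D)\le\Lambda$.

(b) For every $\zeta>0$ there are $m$, deterministic feature-oblivious mechanisms $\mathcal M_1,\dots,\mathcal M_r$, and a set $S$ of at least $(\Lambda/H-\zeta)m$ records such that:

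- $\operatorname{LAdv}(\mathcal M_j,\mathcal D')\le\lambda_j$ and $\operatorname{EAdv}(\mathcal M_j,\mathcal D')\le\lambda_j/2$ for every $j$ and *every* distribution $\mathcal D'$ with label set $\mathcal Y$;
- under $\mathcal D$, an attacker who sees all $r$ outputs recovers, in expectation, all but a $\zeta$ fraction of the labels in $S$.

In particular, the bound $\Lambda$ in (a) cannot be lowered.

The answer depends on $\mathcal D$ only through $H$. For fixed $r$ and equal budgets $\lambda\to0$, it is $(1+o(1))(r-1)\lambda\ln(H/\lambda)$. Advantages therefore do not simply add. With $H=1$ and $\lambda=0.01$ we get:

| Number of releases $r$ | 2 | 5 | 10 | 18 |
|---|---|---|---|---|
| Sum of the budgets | 0.02 | 0.05 | 0.10 | 0.18 |
| Worst-case advantage $\Lambda$ | 0.088 | 0.267 | 0.555 | 1 |

The idea behind (b) is as follows. Each mechanism hashes blocks of labels at harmonically decreasing rates. A better-informed attacker can decode more blocks, but had less to learn about each, and the two effects cancel. The mechanisms also share the hashes of the low-rate blocks. The first publishes them, and the others use them as one-time pads for further information about $S$.

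The proof of (a) uses the mechanisms $j\ge2$ only through (1). It therefore also covers side information that is not per-record. An arbitrary $bm$-bit function of the dataset adds $b$ to the right side of (2).

### 3.2 Bounding the Additive Advantage

Under the additive measure, already the second release can cost a square root.

**Theorem 3.4.** Let $r\ge2$ and $1/2\ge\alpha_1\ge\dots\ge\alpha_r>0$, and put
$$V=\sum_{j=2}^r\alpha_j\ln\frac{e}{2\alpha_j}.$$

(a) Suppose $\operatorname{EAdv}^*(\mathcal M_j,\mathcal D)\le\alpha_j$ for all $j$. If the labels are binary, then
$$\operatorname{EAdv}^*(\mathcal M_{1:r},\mathcal D)\le2\alpha_1+\sqrt{2V}.$$
For any finite $\mathcal Y$, suppose the attacker picks an action $a_i$ for each record from a finite set and gains $g(a_i,x_i,y_i)\in[0,1]$. Under every refinement, seeing $\mathcal M_{1:r}$ raises its optimal expected gain per record by at most $2(2\alpha_1+\sqrt{2V})$.

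(b) There are deterministic feature-oblivious mechanisms on binary labels with $\operatorname{EAdv}(\mathcal M_j,\mathcal D')\le\alpha_j$ for every $j$ and every $\mathcal D'$, whose composition has additive advantage at least
$$c\,\min\{1,\ \alpha_1+\sqrt V\}$$
when the labels are uniform and independent of the features. Here $c>0$ is a universal constant.

The point at which all protection can be lost is determined exactly.

**Theorem 3.5.** Let $\mathcal D$ have binary labels and Bayes error $\beta>0$. For $r\ge2$ budgets $\alpha_j\in(0,\beta]$, put
$$\kappa=\sum_{j=1}^r\frac{\alpha_j}{\beta}\ln\frac{e\beta}{\alpha_j}.$$
Let $A$ be the supremum of $\operatorname{EAdv}^*(\mathcal M_{1:r},\mathcal D)$ over all $m$ and all mechanisms with $\operatorname{EAdv}^*(\mathcal M_j,\mathcal D)\le\alpha_j$. If $\kappa\ge1$, then $A=\beta$. If $\kappa<1$, then
$$A\le\beta-2\beta\,h^{-1}(1-\kappa)<\beta.$$

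The upper bounds also apply to membership inference. Let $x_i$ be a pair of candidate training examples, and let the uniform bit $y_i$ select the one that is used. Then $m\operatorname{Info}(\mathcal M,\mathcal D)$ is the conditional mutual information (CMI) of the learning algorithm [23]. By (5) below, it is at most $2\alpha m\ln(e/(2\alpha))$, where $\alpha=\sup_s\operatorname{EAdv}(\mathcal M,\mathcal D_s)$. So every algorithm with large CMI is open to membership inference by an attacker who knows a random subset of the selections.

### 3.3 What Cannot Be Relaxed

The hashing example shows that robustness is needed. The other two restrictions are needed as well.

*The guarantee is an average over records.* The parity of all labels and the parity of all but $y_1$ are single bits. By (1), each has $\operatorname{LAdv}^*\le1/m$. Together they reveal $y_1$.

*The mechanisms are chosen non-adaptively.* Let $\mathcal M^{(n)}$ output $\mathbf y$ if $\sum_iy_i=n$, and $\bot$ otherwise. Put $\nu=\min\{n,m-n\}$. Under any i.i.d. distribution the first case has probability $O((\nu+1)^{-1/2})$, and it contains at most $m^\nu$ label vectors. The output thus has entropy $O(\sqrt m\log m)$, and $\operatorname{LAdv}^*=O(\log m/\sqrt m)$. Releasing $n=\sum_iy_i$ is also harmless by itself. But releasing it and then running $\mathcal M^{(n)}$ reveals every label.

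### 3.4 Connection to Prior Work on Composition, Distributional Privacy and Coding

Optimal composition for DP is due to Kairouz, Oh and Viswanath [14] and, for unequal budgets, Murtagh and Vadhan [18]. It gives no useful bound for exact aggregates.

Noiseless privacy [4], coupled-worlds privacy [3] and Pufferfish [15] allow the attacker's uncertainty to replace noise. The composition results we know for such notions need additional structure. They refresh the data between queries [4], run the queries on disjoint parts of it [5], or impose conditions on the priors or on the dependence between releases [21]. Bai et al. [2] give Pufferfish mechanisms that collapse after two runs, and show that linear composition forces DP-style inequalities. Our theorems are consistent with this, because our guarantee is averaged over records and our law is not linear. We assume nothing about the mechanisms beyond their individual audits.

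Nissim et al. [20] show that post hoc generalization does not compose. Their construction encrypts part of the sample with a key extracted from another part, and our lower bounds borrow that idea. Their adversary has no per-record side information. Our upper bounds show how far such encryption can go once it does.

Subadditivity of mutual information is standard, and underlies composition in [9, 23, 25]. It is also known that total information bounds the sum of per-record information [6]. We need the converse direction, which we obtain from the area theorem of Ashikhmin, Kramer and ten Brink [1]. Monotonicity and the area theorem are combined in a related way in [17]. Our constructions use leftover hashing [13] and Slepian–Wolf binning [8], and we prove the forms we need. The ghost-sample step in Theorem 3.4(a) follows [23].

## 4 Repeated Aggregation versus Randomized Response

The logarithm in (1) already appears for LLP. Take uniform labels independent of the features. If a bag contains $u$ unknown labels, its sum carries at most $1/u$ bits about each, because $1-h(p)\le(2p-1)^2$. Hence $\operatorname{LAdv}\le1/k$ under every $\mathcal D_s$, whereas $\operatorname{Info}\sim(\log k)/(2k)$. The next theorem shows that repetition eventually turns this surplus into reconstruction.

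Let $\mathcal M_{k,r}$ be the composition of $r$ copies of LLP with bag size $k$ and independent partitions.

**Theorem 4.1.** Let $\mathcal D$ have binary labels, and let $r=r(k)$ satisfy $r\log k/(2k)\to\gamma\in(0,\infty)$. Let $m\to\infty$ through multiples of $k$, and then let $k\to\infty$.

(a) If $\gamma<H(\mathcal D)$, then $\operatorname{LAdv}(\mathcal M_{k,r},\mathcal D)\to0$ and $\operatorname{EAdv}(\mathcal M_{k,r},\mathcal D)\to0$.

(b) If $\gamma>H(\mathcal D)$, then $\operatorname{EAdv}(\mathcal M_{k,r},\mathcal D)\to\beta(\mathcal D)$. That is, all but a vanishing fraction of the labels can be recovered.

The inner limit is an upper limit in (a) and a lower limit in (b). The threshold $2kH(\mathcal D)/\log k$ is the analogue, for fixed-size bags with features, of known thresholds for coin weighing and pooled data [10, 11, 22]. All-or-nothing transitions for other noiseless observations appear in [19].

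For uniform labels, one LLP release has additive advantage $\Theta(1/\sqrt k)$. RR matches it with $\varepsilon=\Theta(1/\sqrt k)$, and then has $\operatorname{Info}=O(1/k)$. After $3k/\log k$ releases, aggregation has exposed almost every label. By subadditivity, RR still has logarithmic advantage $O(1/\log k)$, and so additive advantage $o(1)$.

## 5 Discussion and Conclusions

Average-case inference audits support privacy accounting without differential privacy. Each mechanism can be audited separately against attackers with additional features, and (2) gives the best bound that follows from the resulting scores.

The scores must be upper bounds on the Bayes-optimal advantage. The failure of a particular attack does not supply such a bound. The guarantees also do not protect every individual or allow adaptive choices, and Section 3.3 shows that they cannot.

For the additive advantage, we have the exact collapse threshold but only the order of magnitude below it. The sharp constant in Theorem 3.4 remains open. The reconstruction attack in Theorem 4.1 uses exhaustive search, and we do not know how many releases an efficient attacker needs.

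## Appendix A. Proofs for Section 3

### A.1 Preliminary results

The outputs $z_1,\dots,z_r$ of a composition are independent given the dataset. The chain rule therefore gives, under any refinement $\mathcal D'$,
$$\operatorname{Info}(\mathcal M_{1:r},\mathcal D')\le\sum_j\operatorname{Info}(\mathcal M_j,\mathcal D').\tag{3}$$

**Proof of Proposition 3.2.** Let $T\subseteq[m]$ contain each index independently with probability $1-s$, and set
$$\phi(s)=\frac1m\sum_i\mathbb E_T\,I(y_i;z\mid\mathbf x,\mathbf y_{T\setminus i}).$$
Under $\mathcal D_s$, the label of record $i$ is already known with probability $1-s$. Hence $\operatorname{LAdv}(\mathcal M,\mathcal D_s)=s\phi(s)$.

Since the records are independent,
$$I(y_i;z\mid\mathbf x,\mathbf y_{T\setminus i})=H(\mathcal D)-H(y_i\mid z,\mathbf x,\mathbf y_{T\setminus i}).$$
This lies in $[0,H(\mathcal D)]$ and does not decrease when $T$ grows. So $\phi$ is non-increasing.

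Now let $i\in T$ with probability $1-s_i$, and put $F(s_1,\dots,s_m)=\mathbb E_TI(\mathbf y;z\mid\mathbf x,\mathbf y_T)$. This function is affine in each variable and vanishes at the origin. By the chain rule,
$$\frac{\partial F}{\partial s_i}=\mathbb E_T\big[I(\mathbf y;z\mid\mathbf x,\mathbf y_{T\setminus i})-I(\mathbf y;z\mid\mathbf x,\mathbf y_{T\cup i})\big]=\mathbb E_TI(y_i;z\mid\mathbf x,\mathbf y_{T\setminus i}).$$
Integrating along the diagonal gives $\operatorname{Info}(\mathcal M,\mathcal D_s)=F(s,\dots,s)/m=\int_0^s\phi$. Finally,
$$\phi(1)\le\int_0^1\phi\le\int_0^1\min\{H,\lambda/s\}\,ds=\lambda\ln(eH/\lambda).\qquad\square$$

**Removing a public seed.** Our constructions first use a seed $\omega$, uniform on a finite set $\Omega$, that is shared by the mechanisms and known to the attacker. To remove it, take $|\Omega|$ disjoint batches of $m$ records and use each seed value on one batch. The batches are independent and identically distributed. So every advantage of the resulting deterministic mechanisms, alone or composed, equals that of the seeded ones, under every distribution. The same holds for the expected error rate of an attack applied batch by batch.

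We will use the fact that $-\log\eta(x,y)$ has mean $H(\mathcal D)$ and variance at most $2|\mathcal Y|$. The variance bound holds because $p\log^2p\le2$ on $[0,1]$.

**Lemma A.1.** Let $(\mathbf x,\mathbf y)$ be $n$ i.i.d. records from $\mathcal D'$, and let $\tau>0$. Let $f:\mathcal Y^n\to\{0,1\}^\ell$ be a uniformly random function with $\ell\le n(H(\mathcal D')-\tau)$, and let $U$ be an independent uniform $\ell$-bit string. For every $i$, the total variation distance between $(f,\mathbf x,y_i,f(\mathbf y))$ and $(f,\mathbf x,y_i,U)$ tends to $0$ as $n\to\infty$, at a rate depending only on $\tau$ and $|\mathcal Y|$.

*Proof.* Let $p(u)=\mathbb P(\mathbf y=u\mid\mathbf x,y_i)$. Call $u$ *light* if $p(u)\le2^{-n(H(\mathcal D')-\tau/2)}$. The variable $-\log p(\mathbf y)$ is a sum of $n-1$ i.i.d. terms with mean $H(\mathcal D')$. By Chebyshev's inequality, $\mathbf y$ is light with probability $1-o(1)$, uniformly in $\mathcal D'$.

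Fix $\mathbf x$ and $y_i$. For $v\in\{0,1\}^\ell$, let $X_v=\sum_{u\text{ light}}p(u)\mathbb 1\{f(u)=v\}$. Its mean does not depend on $v$, and its variance is at most $2^{-\ell-n(H(\mathcal D')-\tau/2)}$. Thus $\sum_v\mathbb E|X_v-\mathbb EX_v|\le2^{-n\tau/4}$. The distance is at most this quantity plus the probability that $\mathbf y$ is not light. $\square$

**Lemma A.2.** Let $B_1,\dots,B_L\subseteq[m]$ be disjoint blocks of size at least $n$. Consider the seeded mechanism with outputs
$$z_b=f_b(\mathbf y_{B_b})\oplus G_b\in\{0,1\}^{\ell_b},\qquad b\in[L].$$
Assume that:

- the $f_b$ are uniformly random functions, independent of each other and of the rest of the seed;
- $G_b$ depends only on the rest of the seed and on labels outside $B_b\cup\dots\cup B_L$;
- the rates $\ell_b/|B_b|$ are non-increasing in $b$.

Given $\tau>0$ and $\mathcal D'$, call $B_b$ *hidden* if $\ell_b\le|B_b|(H(\mathcal D')-\tau)$. Then both advantages on any record in a hidden block are $o(1)$ as $n\to\infty$, uniformly in $\mathcal D'$, for fixed $L$, $\tau$ and $\mathcal Y$. If all blocks are hidden, this holds for every record.

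*Proof.* Let $i$ be such a record. The hidden blocks form a final segment of $[L]$. In the tuple $(\omega,\mathbf x,y_i,z)$, replace their outputs by independent uniform strings, one at a time, starting from $b=L$.

When we reach $b$, the strings $z_1,\dots,z_{b-1}$ and $G_b$ involve neither $f_b$ nor the records of $B_b$. By Lemma A.1, the step changes the distribution by $o(1)$ in total variation.

At the end, the output is independent of $y_i$ given $(\omega,\mathbf x)$. By the triangle inequality, the original mechanism has $\mathbb E\|\pi_i-\eta(x_i,\cdot)\|_1=o(1)$. The claim follows because the largest coordinate and the entropy are bounded and uniformly continuous on the simplex. $\square$

### A.2 Proof of Theorem 3.3(a)

Fix a refinement $\mathcal D'$ of $\mathcal D$, so that $H(\mathcal D')\le H$. Let $\phi$ and $\phi_j$ be the curves of $\mathcal M_{1:r}$ and $\mathcal M_j$ under $\mathcal D'$. Every $\mathcal D'_s$ refines $\mathcal D$, so $\phi_j(s)\le\lambda_j/s$.

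Let $R=\phi(1)=\operatorname{LAdv}(\mathcal M_{1:r},\mathcal D')\le H$. We may assume $R>\lambda_1$, and we put $\theta=\lambda_1/R$. We have $\phi\ge\phi_1$ by data processing and $\phi\ge R$ by monotonicity. With (3) and (1), this gives
$$\int_0^\theta\phi_1+(1-\theta)R\;\le\;\int_0^1\phi\;\le\;\sum_j\int_0^1\phi_j\;\le\;\int_0^\theta\phi_1+\lambda_1\ln\frac1\theta+\sum_{j\ge2}\lambda_j\ln\frac{eH}{\lambda_j}.$$
Cancelling the common integral leaves
$$R-\lambda_1-\lambda_1\ln\frac R{\lambda_1}\le\sum_{j\ge2}\lambda_j\ln\frac{eH}{\lambda_j}.$$
Adding $\lambda_1\ln(eH/\lambda_1)$ to both sides yields (2). Hence $R\le\Lambda$. $\square$

### A.3 Proof of Theorem 3.3(b)

**Parameters.** Choose a rational $\rho>0$ with $\Lambda/H-\zeta<\rho<\Lambda/H$, and let
$$J=\int_0^\rho\min\{H,\lambda_1/v\}\,dv+\sum_{j\ge2}\int_0^1\min\{H,\lambda_j/v\}\,dv.$$
We claim that $J>\rho H$. If $\rho H\le\lambda_1$, the first integral equals $\rho H$ and the sum is positive. Otherwise
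$$J=\sum_j\lambda_j\ln(eH/\lambda_j)-\lambda_1\ln(1/\rho),$$
and the claim holds because the left side of (2) is strictly increasing on $[\lambda_1,H]$. Fix $\delta\in(0,1)$ with $(1-\delta)^2J>\rho H$.

Let $m=Ln$, where $K=\rho L$ is an integer. Note that $K<L$. Define
$$\ell_{j,b}=\big\lfloor(1-\delta)\,n\min\{H,\lambda_jL/b\}\big\rfloor,\qquad \ell_0=\sum_{j\ge2}\ \sum_{K<b\le L}\ell_{j,b}.$$
Up to rounding, $\frac1m\big(\ell_0+\sum_j\sum_{b\le K}\ell_{j,b}\big)$ is a Riemann sum for $(1-\delta)J$. So we can fix $L$ such that, for all large $n$,
$$\Big\lfloor\frac{(1-\delta)\ell_0}H\Big\rfloor+\sum_{j=1}^r\sum_{b\le K}\Big\lfloor\frac{(1-\delta)\ell_{j,b}}H\Big\rfloor\ge Kn.$$
We can therefore partition $S=[Kn]$ into *cells* $C_0$ and $C_{j,b}$ ($j\le r$, $b\le K$), some possibly empty, with
$$H|C|\le(1-\delta)\ell_C.\tag{4}$$
Here $\ell_C$ denotes $\ell_0$ or $\ell_{j,b}$, respectively.

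For fixed $j$, the cells $C_{j,1},\dots,C_{j,K}$ are disjoint and have size at most $n$. Extend them to a partition of $S$ into blocks $B_{j,b}\supseteq C_{j,b}$ of size exactly $n$. Partition the records outside $S$ into blocks $B_{K+1},\dots,B_L$ of size $n$, and set $B_{j,b}=B_b$ for $b>K$.

**The mechanisms.** The seed consists of the following independent uniformly random functions:

- $f_{j,b}:\mathcal Y^n\to\{0,1\}^{\ell_{j,b}}$ for all $j$ and $b\le K$;
- $f_{1,b}:\mathcal Y^n\to\{0,1\}^{\ell_{1,b}}$ for $b>K$;
- $g_{j,b}:\mathcal Y^S\to\{0,1\}^{\ell_{j,b}}$ for $j\ge2$ and $b>K$.

For $j\ge2$ and $b>K$, let $f_{j,b}$ be the first $\ell_{j,b}\le\ell_{1,b}$ bits of $f_{1,b}$. For each $b\in[L]$, mechanism $\mathcal M_j$ outputs
$$z_{j,b}=\begin{cases}f_{j,b}(\mathbf y_{B_{j,b}})\oplus g_{j,b}(\mathbf y_S)&\text{if }j\ge2\text{ and }b>K,\\ f_{j,b}(\mathbf y_{B_{j,b}})&\text{otherwise.}\end{cases}$$

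**Each mechanism passes its audit.** Fix $j$ and any $\mathcal D'$, and write $H'=H(\mathcal D')$. Lemma A.2 applies to $\mathcal M_j$, and we take $\tau=\delta\lambda_r/2$.

Suppose exactly the first $b_0$ blocks are not hidden. If $b_0\ge1$, then
$$n(H'-\tau)<\ell_{j,b_0}\le(1-\delta)n\lambda_jL/b_0.$$
In all cases, therefore,
$$H'b_0/L\le(1-\delta)\lambda_j+\tau\le(1-\delta/2)\lambda_j.$$
These blocks hold a fraction $b_0/L$ of the records. On each such record, the logarithmic advantage is at most $H'$ and the additive advantage is at most $\beta(\mathcal D')\le H'/2$. On all other records both are $o(1)$. So for $n$ large, independently of $\mathcal D'$, we have $\operatorname{LAdv}(\mathcal M_j,\mathcal D')\le\lambda_j$ and $\operatorname{EAdv}(\mathcal M_j,\mathcal D')\le\lambda_j/2$.

**The joint attack.** Using $z_{1,b}$, the attacker removes the pads and obtains every $g_{j,b}(\mathbf y_S)$. It now holds one $\ell_C$-bit hash for each cell $C$. For $C_{j,b}$ this is $f_{j,b}(\mathbf y_{B_{j,b}})$, and for $C_0$ it is the concatenation of the $g_{j,b}(\mathbf y_S)$. These hash functions are independent. The input of each is a part of $\mathbf y_S$ that contains $\mathbf y_C$.

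Call $u\in\mathcal Y^S$ a *candidate* if, under $\mathcal D$,
$$\mathbb P(\mathbf y_C=u_C\mid\mathbf x)\ge2^{-(1-\delta/2)\ell_C}\quad\text{for every cell }C.$$
The attacker outputs any candidate that matches all the hashes. Each $\ell_C$ is $\Theta(n)$, so by (4) and Chebyshev's inequality, $\mathbf y_S$ is a candidate with probability $1-o(1)$.

Fix the dataset and a nonempty set $\mathcal U$ of cells. At most $\prod_{C\in\mathcal U}2^{(1-\delta/2)\ell_C}$ candidates differ from $\mathbf y_S$ on exactly the cells of $\mathcal U$. Each matches the hashes of those cells with probability $\prod_{C\in\mathcal U}2^{-\ell_C}$. A wrong candidate thus survives with probability at most
$$\sum_{\mathcal U\ne\emptyset}\ \prod_{C\in\mathcal U}2^{-\delta\ell_C/2}=o(1).$$
So the attacker recovers $\mathbf y_S$ with probability $1-o(1)$. Removing the seed as in Appendix A.1 proves (b).

By Fano's inequality and the concavity of $h$, for small $\zeta$ the composition has logarithmic advantage at least
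$$(\Lambda/H-\zeta)\big(H-h(\zeta)-\zeta\log|\mathcal Y|\big).$$
This tends to $\Lambda$ as $\zeta\to0$. $\square$

### A.4 Proof of Theorem 3.4(a)

Call a distribution a *coin distribution* if each $\eta(x,\cdot)$ is either a point mass or uniform on two labels. Records of the second kind are *coins*. We first prove the bound for refinements of $\mathcal D$ that are coin distributions, and then reduce to that case.

**Coin refinements.** Fix such a refinement $\mathcal D'$. For a mechanism with output $z$, let $\pi_i$ now denote the posterior of $y_i$ given $(\mathbf x,\mathbf y_{T\setminus i},z)$, with $T$ as in Appendix A.1. Define
$$\psi(s)=\frac1m\sum_i\mathbb E\Big[\mathbb 1\{i\text{ is a coin}\}\big(\max_a\pi_i(a)-\tfrac12\big)\Big].$$
The additive advantage under $\mathcal D'_s$ is $s\psi(s)$. The function $\psi$ is non-increasing, since more information cannot lower the Bayes success probability.

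Write $\phi,\psi$ for the curves of $\mathcal M_{1:r}$ and $\phi_j,\psi_j$ for those of $\mathcal M_j$. The inequality $1-h(p)\le|2p-1|$ gives $\phi_j\le2\psi_j$. Hence
$$\phi_j(s)\le\min\{H(\mathcal D'),\,2\alpha_j/s\},\qquad \int_0^1\phi_j\le2\alpha_j\ln\frac e{2\alpha_j},\tag{5}$$
where the second bound uses $H(\mathcal D')\le1$.

The difference $\phi(s)-\phi_1(s)\ge0$ is the average Kullback–Leibler divergence of the posterior given all outputs from the posterior given $z_1$ alone. By the inequalities of Pinsker and Jensen,
$$\psi(1)\le\psi(s)\le\psi_1(s)+\sqrt{\tfrac{\ln2}2\big(\phi(s)-\phi_1(s)\big)}.$$
By (3) and (5), $\int_0^1(\phi-\phi_1)\le2V$. Also $\psi_1(s)\le\alpha_1/s$. Averaging over $s\in[1/2,1]$ and applying Jensen's inequality again gives
$$\operatorname{EAdv}(\mathcal M_{1:r},\mathcal D')=\psi(1)\le(2\ln2)\alpha_1+\sqrt{(2\ln2)V}\le2\alpha_1+\sqrt{2V}.\tag{6}$$

**Binary labels.** Let $\mathcal D'$ be any refinement, and write $x$ for all its features. Let $b(x)\le1/2$ be the probability of the less likely label. Define a further feature $w$ as follows. If $y$ is the less likely label, set $w=\bot$. Otherwise set $w=\bot$ with probability $b/(1-b)$, and $w=y$ with the remaining probability.

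Given $x$, the event $w=\bot$ has probability $2b$, and on it $y$ is uniform. The result is a coin refinement $\mathcal D''$ with
$$\beta(\mathcal D'')=\beta(\mathcal D'),\qquad H(\mathcal D'')=\mathbb P(\text{coin})=2\beta(\mathcal D').\tag{7}$$
The uninformed attacker's success is unchanged, and the informed attacker knows more. So $\operatorname{EAdv}(\mathcal M,\mathcal D')\le\operatorname{EAdv}(\mathcal M,\mathcal D'')$ for every $\mathcal M$, and (6) applies.

This reduction also gives the bound on LLP quoted after Definition 3.1. In a bag with $u$ coins, the advantages sum to $\mathbb E|\mathrm{Bin}(u,\frac12)-u/2|\le\sqrt k/2$.

**General labels and gains.** Given a refinement $\mathcal D'$ with features $x$, draw an independent second label $y'\sim\eta(x,\cdot)$, and let $w$ be the unordered set $\{y,y'\}$. By symmetry, this defines a coin refinement $\mathcal D''$.

Let $a_i$ be the action of an attacker under $\mathcal D'$. It is independent of $y_i'$ given $\mathbf x$, so $\mathbb E\,g(a_i,x_i,y'_i)$ is at most the optimal uninformed gain.

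Now condition on $\mathbf x$, $\mathbf w$ and $z$. If $w_i$ is a singleton, then $g(a_i,x_i,y_i)-g(a_i,x_i,y_i')$ vanishes. If $w_i=\{u,v\}$ with $u\neq v$, its conditional mean is at most
$$|\pi_i(u)-\pi_i(v)|=2\big(\max_a\pi_i(a)-\tfrac12\big),$$
where $\pi_i$ is the posterior under $\mathcal D''$. The average increase in gain is therefore at most $2\operatorname{EAdv}(\mathcal M_{1:r},\mathcal D'')$, and (6) applies. $\square$

### A.5 Proof of Theorem 3.4(b)

A mechanism that publishes $\lfloor2\alpha_1m\rfloor$ of the labels meets the budget $\alpha_1$. On uniform labels its advantage tends to $\alpha_1$. It is therefore enough to give a second construction with advantage $\Omega(\min\{1,\sqrt V\})$, and to use the better of the two.

**The mechanisms.** Let $N_j=\lceil\frac13\log(1/\alpha_j)\rceil$. Then
$$\tfrac13\ln\frac e{2\alpha_j}\le N_j\le2^{N_j-1}\le\alpha_j^{-1/3}.\tag{8}$$
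For $j\ge2$, let $k_j$ be the least odd integer that is at least $8/(\alpha_jN_j)$. Since $\alpha_jN_j\le1$, we have $k_j\le10/(\alpha_jN_j)$.

Arrange half of the $m$ records in a grid $P=[k_2]\times\dots\times[k_r]\times[n]$, where $n$ is a large multiple of $2^{N_r}$. In the other half, choose disjoint *key blocks* $B_b$ of size $m/2^{b+1}$ for $1\le b\le N_r$. Put $\ell_j=\lfloor\alpha_jm/8\rfloor$. The seed consists of independent uniformly random functions $f_b:\{0,1\}^{B_b}\to\{0,1\}^{\ell_1}$.

Mechanism $\mathcal M_1$ outputs $f_b(\mathbf y_{B_b})$ for all $b\le N_r$. For $j\ge2$, mechanism $\mathcal M_j$ does the following.

1. It computes the majority label on each line of $P$ in the direction of the factor $[k_j]$. For large $n$ this gives $m/(2k_j)\le N_j\ell_j$ bits.
2. It pads these bits with zeros and splits them into $N_j$ strings of length $\ell_j$.
3. For each $b\le N_j$, it outputs the $b$-th string XORed with the first $\ell_j$ bits of $f_b(\mathbf y_{B_b})$.

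Let $q_j=2^{-(k_j-1)}\binom{k_j-1}{(k_j-1)/2}$. The usual estimates for the central binomial coefficient give $(2k_j)^{-1/2}\le q_j\le k_j^{-1/2}$.

**Each mechanism passes its audit.** Fix $j$ and $\mathcal D'$, and write $H'=H(\mathcal D')$. If $H'\le2\alpha_j$, the advantage is at most $H'/2\le\alpha_j$. Otherwise, apply Lemma A.2 to the key blocks used by $\mathcal M_j$, ordered by increasing size, with $\tau=\alpha_j\le H'/2$.

A block that is not hidden has size less than $2\ell_j/H'\le\alpha_jm/(4H')$. The sizes are geometric, so such blocks hold fewer than $\alpha_jm/(2H')$ records in total. They contribute at most $\alpha_j/4$ to the advantage. Hidden blocks contribute $o(1)$, and records that $\mathcal M_j$ does not read contribute nothing.

It remains to treat $i\in P$ when $j\ge2$. If all blocks are hidden, the advantage on $i$ is $o(1)$. If not, the smallest block is not hidden, so $m/2^{N_j+1}<\alpha_jm/(4H')$. By (8), this gives $H'\le\alpha_j^{2/3}$.

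In this case, give the attacker all labels other than $y_i$. The output depends on $y_i$ only if the other $k_j-1$ labels on its line are tied. This event is independent of record $i$. The labels are marginally i.i.d., so it has probability at most $q_j$. The advantage on $i$ is therefore at most
$$\frac{H'}2\,q_j\le\frac{\alpha_j^{2/3}}2\sqrt{\frac{\alpha_jN_j}8}\le\frac{\alpha_j}4,$$
again by (8). Altogether, $\operatorname{EAdv}(\mathcal M_j,\mathcal D')\le\alpha_j/2+o(1)\le\alpha_j$ for large $n$, uniformly in $\mathcal D'$.

**The joint attack.** Let the labels be uniform, and write them as signs. Using the output of $\mathcal M_1$, the attacker decrypts all the majorities.

Fix $i\in P$, and let $\xi_2,\dots,\xi_r$ be the majorities of the lines through $i$. These lines meet only at $i$, so the signs $y_i\xi_j$ are independent, with means $q_j$. By (8),
$$Q:=\sum_{j\ge2}q_j^2\ge\sum_{j\ge2}\frac{\alpha_jN_j}{20}\ge\frac V{60}.$$

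An advantage of $\Omega(\min\{1,\sqrt Q\})$ follows from known bounds on product measures [16], but we give a direct argument. If $Q>1$, add independent noise to the $\xi_j$ to scale all the $q_j$ down until $Q=1$. Put $\theta_j=q_j/\sqrt Q\in(0,1]$. Then
$$\mathbb E\Big[y_i\sin\sum_j\theta_j\xi_j\Big]=\operatorname{Im}\prod_j(\cos\theta_j+\mathrm i\,q_j\sin\theta_j).$$
The product has modulus at least $\prod_j\cos\theta_j\ge\exp(-\sum_j\theta_j^2)=1/e$. Its argument is $\sum_j\arctan(q_j\tan\theta_j)$. Since $\sum_jq_j\theta_j=\sqrt Q$, the argument lies between $\frac\pi4\sqrt Q$ and $(\tan1)\sqrt Q<\frac\pi2$. The expectation is thus at least $\sqrt Q/(2e)$.

The attacker guesses $+1$ with probability $\frac12(1+\sin\sum_j\theta_j\xi_j)$, which has advantage at least $\sqrt Q/(4e)$ on record $i$. Since $P$ holds half of the records, the joint advantage is at least $\min\{1,\sqrt{V/60}\}/(8e)$. Removing the seed completes the proof. $\square$

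### A.6 Proof of Theorem 3.5

Suppose $\kappa<1$. By the reduction leading to (7), it is enough to consider a coin refinement with coin probability $t\in(0,2\beta]$. Monotonicity, (3) and the first bound in (5) give
$$\phi(1)\le\sum_j\int_0^1\min\{2\beta,2\alpha_j/s\}\,ds=2\beta\kappa.$$
The function $\Phi(u)=1-h(\frac12-u)$ is convex and increasing on $[0,\frac12]$, and $\Phi(0)=0$. By Jensen's inequality,
$$\phi(1)\ge t\,\Phi\big(\psi(1)/t\big)\ge2\beta\,\Phi\big(\psi(1)/(2\beta)\big).$$
Hence $\psi(1)\le\beta-2\beta h^{-1}(1-\kappa)$.

Suppose $\kappa\ge1$. Let $\mathcal D''$ be the coin refinement of $\mathcal D$ from (7), so $H(\mathcal D'')=2\beta$. Apply Theorem 3.3(b) to $\mathcal D''$ with $\lambda_j=2\alpha_j$, sorted in decreasing order. The condition $\kappa\ge1$ is exactly (2) at $R=H$, so $\Lambda=H$. The mechanisms meet the additive budgets $\alpha_j$ under every distribution. Under $\mathcal D''$, the joint attacker has error rate at most $2\zeta$. Thus $A\ge\beta-2\zeta$ for every $\zeta>0$, while $A\le\beta$ always holds. $\square$

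## Appendix B. Proofs for Section 4

**Lemma B.1.** In the setting of Theorem 4.1, let $\mathcal D'$ have binary labels, and let $\delta\in(0,1/2)$ satisfy $H(\mathcal D')+\delta<\gamma$. For every sufficiently large $k$, some attacker outputs a vector within Hamming distance $\delta m$ of $\mathbf y$, with probability tending to $1$ as $m\to\infty$.

*Proof.* The attacker lists all $u$ with $\mathbb P(\mathbf y=u\mid\mathbf x)\ge2^{-m(H(\mathcal D')+\delta)}$, and outputs one that matches all the bag sums. The list has at most $2^{m(H(\mathcal D')+\delta)}$ entries. By Chebyshev's inequality, it contains $\mathbf y$ with probability $1-o(1)$.

Fix the dataset and a vector $u$ at distance at least $\delta m$ from $\mathbf y$. Let $d=u-\mathbf y\in\{-1,0,1\}^m$. Then $u$ matches a release exactly when $d$ sums to zero on each of its bags. This requires $\sum_id_i=0$, so we may assume that the empirical distribution of $d$ is symmetric.

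A uniformly random rearrangement of $d$ is distributed as $m$ i.i.d. draws from this empirical distribution, conditioned on having the same type as $d$. The conditioning event has probability at least $(m+1)^{-3}$ [8, Theorem 11.1.4].

Under i.i.d. draws, a bag has $N\sim\mathrm{Bin}(k,\delta')$ nonzero entries, where $\delta'\ge\delta$, and their signs are uniform. Its sum is zero with probability at most
$$\mathbb E\,(N+1)^{-1/2}\le\big(\mathbb E\,(N+1)^{-1}\big)^{1/2}\le(\delta k)^{-1/2}.$$
So $u$ matches all $r$ releases with probability at most $(m+1)^{3r}(\delta k)^{-rm/(2k)}$. For large $k$ we have $r\log(\delta k)/(2k)>H(\mathcal D')+\delta$, and a union bound over the list finishes the proof. $\square$

**Proof of Theorem 4.1.** Part (b) is Lemma B.1 with $\mathcal D'=\mathcal D$ and $\delta$ arbitrarily small.

For part (a), let $\phi$ be the curve of $\mathcal M_{k,r}$ under $\mathcal D$. Given the features and the partition, a bag sum is an integer random variable with variance at most $k/4$. Its entropy is therefore at most $\frac12\log\big(2\pi e(\frac k4+\frac1{12})\big)$ [8]. By (3),
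$$\int_0^1\phi\le\gamma+o(1).$$

Fix $s<\gamma/H(\mathcal D)<1$. Since $H(\mathcal D_s)=sH(\mathcal D)<\gamma$, Lemma B.1 applies to $\mathcal D_s$ for all small $\delta$. A Hamming ball of radius $\delta m$ has at most $2^{mh(\delta)}$ points. So under $\mathcal D_s$, the entropy of $\mathbf y$ given the attacker's view is at most $m(h(\delta)+o(1))$. By Proposition 3.2,
$$\int_0^s\phi\ge sH(\mathcal D)-h(\delta)-o(1).$$
Subtracting and using monotonicity,
$$(1-s)\operatorname{LAdv}(\mathcal M_{k,r},\mathcal D)\le\int_s^1\phi\le\gamma-sH(\mathcal D)+h(\delta)+o(1).$$
Take the limits in $m$ and $k$, then let $\delta\to0$ and $s\uparrow\gamma/H(\mathcal D)$. This shows that $\operatorname{LAdv}\to0$. Finally, Pinsker's inequality gives $\operatorname{EAdv}\le\sqrt{\frac{\ln2}2\operatorname{LAdv}}\to0$. $\square$
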